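# A Short Convergence Proof for Heuristic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Heuristic dynamic programming (HDP) is value iteration, started from zero, for the undiscounted optimal control of a nonlinear discrete-time system. Theorem 1 of (Al-Tamimi et al., 2009) states that its iterates $V_i$ increase to the solution $V^*$ of the Hamilton-Jacobi-Bellman (HJB) equation, and that its greedy controls $u_i$ tend to the optimal control $u^*$. Monotonicity and the bound $V_i\le V^*$ are immediate. The difficulty is to show that the iterates do not stall below $V^*$.

The original proof introduces two auxiliary sequences of functions, passes to the limit in the value update, and applies a Lyapunov argument to a limit policy whose existence it takes for granted. The classical way to justify such a limit is by compactness (Schäl, 1975), (Bertsekas, 1977), (Bertsekas, 2017, Proposition 4). One verifies that the level sets in every update are compact, uses them to exchange limit and minimum, and proves that every nonnegative solution of the HJB equation dominates the optimal cost.

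A second approach identifies $V_i$ with the optimal cost over a horizon of length $i$ and studies trajectories (Heydari, 2014). In (Granzotto et al., 2021), optimal input sequences are assumed to exist, and $V^*$ and the stage cost are bounded by comparison functions. The last stage cost of an optimal trajectory is bounded by an increment of the iteration, the increments are shown to become small, and an error bound is deduced. (Granzotto et al., 2026) extend this analysis to discounted costs and other initial values.

A third approach, due to (Lincoln & Rantzer, 2006), propagates a lower bound $V_i\ge c_iV^*$ by induction. It is short and gives a geometric rate. However, it requires the optimal cost of the next state to be at most a constant times the stage cost, and this can fail in the setting of the HDP theorem.

This note derives the theorem from one inequality: for each $\varepsilon>0$ there is a $\delta>0$ with

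$$V_i+\varepsilon\ \ge\ \min\{V^*,\,i\delta\}\qquad\text{for all } i.$$

Its proof is an induction with a one-line step. Convergence of the values then follows without compactness, exchange of limit and minimum, trajectories, a limit policy or a growth condition.

We use a quadratic input penalty and a state penalty that is bounded away from zero outside each neighborhood of the origin, such as a positive definite quadratic form. For the values, we need $V^*$ to be zero and continuous at the origin. For the controls, we also need $V^*$ to be lower semicontinuous, and the state in question to have finite cost and a unique optimal input. The original theorem presupposes these conditions, since its HJB equation contains the gradient of $V^*$ and it treats $u^*$ as single-valued.

Two ideas are borrowed. Propagating a lower bound built from $V^*$ comes from (Lincoln & Rantzer, 2006). The observation that each step far from the origin costs a fixed amount, so that a long trajectory of bounded cost must come near the origin, is standard in model predictive control (Grimm et al., 2005), (Limon et al., 2006). It is also familiar for shortest paths with positive arc lengths. The contribution here is to combine the two by truncating $V^*$ instead of scaling it.

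Section two sets out the problem and the hypotheses, and Section three recalls the iteration. Section four contains the whole proof. Section five gives three examples, the last of which shows that uniqueness of the optimal input cannot be dropped.

## 2. The control problem and its HJB equation

Let $x\in\mathbb R^n$ be the state and $u\in\mathbb R^m$ the input. Write the next state and the stage cost as

$$x^+=f(x)+g(x)u,\qquad \ell(x,u)=Q(x)+u^TRu. \tag{1}$$

Here $f(0)=0$, the matrix $R$ is positive definite, $Q(0)=0$, and

$$\inf_{|x|\ge r}Q(x)>0\qquad\text{for every } r>0. \tag{2}$$

This includes the positive definite quadratic penalty used in the iteration of (Al-Tamimi et al., 2009). No continuity of $f$, $g$ or $Q$ is assumed.

For $V:\mathbb R^n\to[0,\infty]$ define

$$(TV)(x)=\inf_u\,\{\ell(x,u)+V(x^+)\}.$$

The operator $T$ is monotone: $V\le W$ implies $TV\le TW$. The HJB equation is

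$$V^*=TV^*. \tag{3}$$

**Assumption 1.** The function $V^*:\mathbb R^n\to[0,\infty]$ solves (3), satisfies $V^*(0)=0$, and is continuous at the origin.

**Definition 1.** Optimal input: At a state $x$ with $V^*(x)<\infty$, an input $u$ is optimal if $\ell(x,u)+V^*(x^+)=V^*(x)$. If there is exactly one, it is denoted by $u^*(x)$.

Assumption 1 asks for no more than the original theorem does. There, $V^*$ is the least cost over admissible feedbacks, that is, continuous stabilizing feedbacks of finite cost. It is taken to satisfy $V^*(0)=0$, equation (3), and the gradient form of (3),

$$V^*(x)=Q(x)+\tfrac14\nabla V^*(x^+)^Tg(x)R^{-1}g(x)^T\nabla V^*(x^+)+V^*(x^+), \tag{4}$$

where $x^+$ is the optimal successor. The theorem asserts convergence to this solution of (4). Thus $V^*$ is treated as differentiable, in particular at the origin, where $x^+=0$. We use no derivatives. We also allow the value $+\infty$, because the original assumes stabilizability only on a compact set $\Omega$.

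Assumption 1 can also be checked without solving (3). Let $J^*(x)$ be the infimum of $\sum_{k\ge0}\ell(x_k,u_k)$ over all input sequences, with $x_0=x$. Taking the infimum first over the later inputs and then over the first input gives $J^*=TJ^*$. Hence $J^*$ satisfies Assumption 1 whenever some controller has a cost that tends to zero with the initial state.

## 3. The HDP iteration

The algorithm starts from $V_0=0$ and alternates the updates

$$u_i(x)\in\arg\min_u\,\{\ell(x,u)+V_i(x^+)\}, \tag{5}$$

$$V_{i+1}(x)=\ell(x,u_i(x))+V_i\big(f(x)+g(x)u_i(x)\big). \tag{6}$$

As in the original theorem, both updates are assumed to be solved exactly. Any minimizer may be chosen in (5). Thus $V_{i+1}=TV_i$, and every $V_i$ is finite and nonnegative.

## 4. Convergence of the HDP iteration

**Lemma 1.** Under Assumption 1, for every $\varepsilon>0$ there is a $\delta>0$ such that

$$V_i(x)+\varepsilon\ \ge\ \min\{V^*(x),\,i\delta\}\qquad\text{for all } x \text{ and all } i\ge0. \tag{7}$$

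**Proof:** Choose $r>0$ such that $V^*(x)\le\varepsilon$ for $|x|<r$. By (2), choose $\delta>0$ such that $Q(x)\ge\delta$ for $|x|\ge r$.

If $i=0$ or $|x|<r$, the right side of (7) is at most $\varepsilon$, so (7) holds. Suppose that (7) holds for $i$ at every state, and let $|x|\ge r$. With $u=u_i(x)$ and $\ell=\ell(x,u)$,

$$V_{i+1}(x)+\varepsilon=\ell+V_i(x^+)+\varepsilon\ \ge\ \min\{\ell+V^*(x^+),\ \ell+i\delta\}\ \ge\ \min\{V^*(x),\ (i+1)\delta\}.$$

The last step uses (3) and $\ell\ge\delta$. ■

**Theorem 1.** Consider the problem (1), (2) under Assumption 1, and let $u_i$ and $V_i$ be given by (5), (6) with $V_0=0$.

a) One has $V_i\le V_{i+1}\le V^*$ for all $i$, and $V_i\to V^*$ pointwise. The convergence is uniform on every set on which $V^*$ is bounded.

b) Suppose also that $V^*$ is lower semicontinuous, and let $V^*(x)<\infty$. Then the sequence $u_i(x)$ is bounded and each of its limit points is an optimal input at $x$. In particular, if the optimal input at $x$ is unique, then $u_i(x)\to u^*(x)$.

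**Proof:** a) Applying $T$ repeatedly to $V_0\le V_1$ and to $V_0\le V^*$ gives $V_i\le V_{i+1}\le V^*$. By (7), $\lim_iV_i+\varepsilon\ge V^*$ for every $\varepsilon>0$, so $V_i\to V^*$. On a set where $V^*\le M$, (7) gives $V^*-V_i\le\varepsilon$ for all $i\ge M/\delta$.

b) Put $y_i=f(x)+g(x)u_i(x)$. By (6) and part a),

$$\ell(x,u_i(x))+V_i(y_i)\le V^*(x). \tag{8}$$

Since $R$ is positive definite, $u_i(x)$ is bounded. Inserting (7) in (8) gives

$$\ell(x,u_i(x))+\min\{V^*(y_i),\,i\delta\}\le V^*(x)+\varepsilon .$$

Once $i\delta>V^*(x)+\varepsilon$, this minimum must equal $V^*(y_i)$. If $u_i(x)\to v$ along a subsequence, lower semicontinuity therefore gives

$$\ell(x,v)+V^*(f(x)+g(x)v)\le V^*(x)+\varepsilon .$$

Since $\varepsilon$ is arbitrary, (3) shows that $v$ is optimal. Finally, a bounded sequence with only one limit point converges. ■

This proves the theorem of (Al-Tamimi et al., 2009). The remarks below are not used in the proof.

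**Remark 1.** The semicontinuity in part b) holds if $V^*$ is differentiable, as in (4). By part a), it also holds if every $V_i$ is continuous, since $V^*=\sup_iV_i$.

**Remark 2.** If the state must remain in a compact set $\Omega$ containing the origin, restrict $x$ to $\Omega$ and each minimization to the closed set $\{u:x^+\in\Omega\}$. Both proofs are unchanged. In that case, (2) holds for every continuous positive definite $Q$.

**Remark 3.** For lower semicontinuous $V^*$, optimality and stability follow as well. By part b), there is a feedback that selects an optimal input wherever $V^*$ is finite. Summing the identity of Definition 1 along its trajectory gives

$$J^*(x_0)\le\sum_{k\ge0}\ell(x_k,u_k)\le V^*(x_0).$$

On the other hand, $V_0\le J^*=TJ^*$ gives $V_i\le J^*$, and so $V^*\le J^*$ by part a). Hence $V^*=J^*$, and the feedback is optimal among all input sequences. Moreover, $\sum_kQ(x_k)\le V^*(x_0)$. With (2), this gives $x_k\to0$, and with continuity of $V^*$ at the origin it gives Lyapunov stability.

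## 5. Examples

### 5.1 Linear system example

Let $x^+=Ax+Bu$ with $(A,B)$ stabilizable, and let the state penalty be $x^TQx$ with $Q>0$. A stabilizing gain gives $J^*(x)\le c|x|^2$ for some $c$, so $V^*=J^*$ satisfies Assumption 1. Completing the square in (5) gives $V_i(x)=x^TP_ix$, where

$$P_{i+1}=Q+A^TP_iA-A^TP_iB(R+B^TP_iB)^{-1}B^TP_iA,\qquad P_0=0 .$$

By part a), $P_i$ increases to a matrix $P$ with $V^*(x)=x^TPx$. The minimization in (3) is then strictly convex, so part b) gives convergence of the gains. This recovers the classical result on the Riccati iteration.

### 5.2 Nonlinear system with slow decay

Take $n=m=1$, $g=0$ and $\ell(x,u)=x^2+u^2$. Let $f(x)$ be the unique $y\ge0$ with $y^2+y^{3/2}=|x|^{3/2}$. Then

$$V^*(x)=x^2+|x|^{3/2}$$

is a continuously differentiable solution of (3) and (4), with $u^*=0$, so Theorem 1 applies. However,

$$\frac{V^*(f(x))}{\ell(x,0)}=|x|^{-1/2}$$

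is unbounded near the origin. The condition of (Lincoln & Rantzer, 2006) therefore fails, even locally.

### 5.3 Nonlinear system with two optimal inputs

Take $x=(a,b,c,d)\in\mathbb R^4$, a scalar input, and

$$x^+=(0,\ a,\ au,\ b^2-c^2),\qquad \ell(x,u)=|x|^2+u^2 .$$

Only the first input $u$ affects the trajectory, which satisfies $x_2=(0,0,0,a^2(1-u^2))$ and $x_3=0$. The optimal cost is therefore

$$V^*(x)=|x|^2+a^2+(b^2-c^2)^2+\min_uh_a(u),\qquad h_a(u)=(1+a^2)u^2+a^4(1-u^2)^2 .$$

The minimizers of $h_a$ are $\pm s(a)$, where

$$s(a)=0\ \text{ for } |a|\le1,\qquad s(a)=\sqrt{1-\frac{1+a^2}{2a^4}}\ \text{ for } |a|>1 .$$

The minimum is $a^4$ in the first case and $1+a^2-(1+a^2)^2/(4a^4)$ in the second. These expressions agree in value and slope at $|a|=1$, so $V^*$ is continuously differentiable. Both feedbacks $\pm s(a)$ are admissible and optimal.

For $i\ge2$, the update (5) also minimizes $h_a$. Thus $u_i(x)=(-1)^is(a)$ is a valid choice, and it has no limit when $|a|>1$. The assertion $u_i\to u^*$ in the original theorem must therefore be read with a unique optimal input, or in the limit-point sense of part b).

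## 6. Conclusion

For the problem (1), (2) with exact updates, a single induction shows that the HDP iterates increase to the HJB solution that is zero and continuous at the origin. If this solution is lower semicontinuous, the same inequality gives convergence of the controls at every state with finite cost and a unique optimal input. These conditions cover the setting of (Al-Tamimi et al., 2009). Value functions that are discontinuous at the origin cannot satisfy (4) and are not treated here. For those, the compactness argument remains available under its own hypotheses.
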